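# Best-Case Gain and Worst-Case Loss of the Posterior-Based Stochastic Event-Triggered Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how much can be gained and lost by the posterior-based stochastic event-triggered (PSET) schedule of Hu, Chen, Wang and Yu. The systems are stable, stationary, linear and Gaussian, and the mean square error is normalized to equal one without communication. For every small $\epsilon>0$, two three-state systems are constructed. On the first, an offline schedule that transmits in periodic bursts has communication rate and error at most $\epsilon$, whereas PSET has rate or error at least $1-\epsilon$ for every weight matrix. On the second, PSET has rate and error at most $\epsilon$, whereas the stochastic innovation-based, stochastic send-on-delta and variance-based schedules have rate or error at least $1-\epsilon$ for every constant value of their parameter. Finally, for scalar systems, PSET matches any stochastic event-triggered schedule of error at most $1/2$ and rate at most $1/48$ with at most 48 times its rate. No such constant exists for systems with two states and one output.

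**Index Terms**—State estimation, Kalman filter, stochastic event-triggered schedule, lower bounds.

## I. Introduction

A wireless sensor with a limited energy budget can forward only some of its measurements to a remote estimator. An event-triggered schedule selects these measurements online, and it is judged by the estimation error that it attains at a given communication rate.

Deterministic triggers [2] lead to non-Gaussian posteriors. The stochastic event-triggered (SET) mechanism of Han et al. [3] avoids this by comparing a Gaussian function of the innovation with a random threshold. Its variants compare the measurement with the last transmitted value (send-on-delta, SoD) [4] or with a finite-impulse-response (FIR) prediction [5]. The variance-based mechanism [6] uses only the prediction variance. Hu, Chen, Wang and Yu [1] proposed the posterior-based SET (PSET) mechanism, which triggers on a weighted Wasserstein distance between the posteriors with and without transmission. A related divergence-based trigger appears in [7]. In two simulated systems, PSET outperformed the four mechanisms of [3]–[6]. However, [1] gives no theorem on the size of this advantage or on the distance from the best schedule.

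The closest comparisons known to us concern other settings. Trimpe and Campi [8] compared several triggers for a scalar process. Meister et al. [9] proved that level triggering loses to time triggering in large consensus networks. Kalman filtering costs are known not to be submodular in general [10], and Ye et al. [11] showed that greedy design-time sensor selection can be arbitrarily poor with three states. That example concerns a greedy algorithm with a fixed objective. PSET has a free weight matrix, and its silence carries information, so a lower bound must cover every weight and account for that information.

The main contributions, all for stable stationary systems, are as follows:

1) With three states, the loss of PSET can approach the largest conceivable one. For every weight, it must send almost all measurements or learn almost nothing, while an offline schedule sends almost none and learns almost everything (Theorem 1).

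2) On another three-state system, the gain of PSET over the earlier mechanisms with constant parameters is equally large (Theorem 2). For FIR predictions, the length and coefficients are assumed bounded.

3) For scalar systems, at rates up to $1/48$ and normalized errors up to $1/2$, PSET is within a factor 48 in rate of every SET schedule (Theorem 3). With two states the factor is unbounded (Theorem 4).

The three-state constructions use a sensor whose noise is the first difference of a white sequence. It is classical in frequency metrology that $L$ consecutive readings of such a sensor give an error variance of order $L^{-3}$ [12]. The new part is the analysis of when a trigger produces such bursts by itself.

**Notations:** $\|x\|_X^2\triangleq x^TXx$, $e_i$ is the $i$th unit vector, and $\mathbf 1\{\cdot\}$ is an indicator. Symmetric matrices are ordered by semi-definiteness. For a random sequence,
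$$\langle X_k\rangle\triangleq\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\mathbb E[X_k].$$
The *density* of a sequence of events is this average of their indicators.

## II. Problem Formulation

### A. System Description

Consider
$$x_k=Ax_{k-1}+w_{k-1},\qquad z_k=Cx_k+v_k,\tag{1}$$
where $x_k\in\mathbb R^n$, $z_k\in\mathbb R^m$, and $w_k,v_k$ are independent white Gaussian noises with covariances $Q>0$ and $R>0$. The spectral radius of $A$ is less than one. The initial state is $\mathcal N(0,\Pi)$ and independent of the noises, where $\Pi=A\Pi A^T+Q$.

Let $\varsigma_k=1$ if $z_k$ is transmitted and $\varsigma_k=0$ otherwise. The estimator knows $\mathcal I_{1:k}=\{\varsigma_j,\varsigma_jz_j\}_{j\le k}$. Write $P_{k|k-1}$ and $P_{k|k}$ for its prior and posterior covariances, and $z_{k|k-1}$ for its prediction of $z_k$. Define
$$S_k\triangleq CP_{k|k-1}C^T+R,\quad K_k\triangleq P_{k|k-1}C^TS_k^{-1},\quad G_k\triangleq K_kS_kK_k^T.$$
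The communication rate and the normalized minimum mean square error are
$$\varsigma\triangleq\langle\varsigma_k\rangle,\qquad J\triangleq\langle\mathrm{Tr}(P_{k|k})\rangle/\mathrm{Tr}(\Pi).\tag{2}$$
Both lie in $[0,1]$. A lower bound on $J$ applies to every estimator.

### B. SET Mechanisms

A *SET schedule* draws an independent uniform threshold at each step and stays silent with probability
$$\exp\{-\tfrac12(\|z_k-\bar z_k\|^2_{Y_k}+\varrho_k)\},\tag{3}$$
where $\bar z_k$, $Y_k\ge0$ and $\varrho_k\in[0,\infty]$ are functions of $\mathcal I_{1:k-1}$. Offline schedules are obtained with $Y_k=0$ and $\varrho_k\in\{0,\infty\}$.

The likelihood of silence is a Gaussian function of $Cx_k$. Hence, as in [1], [3], the posterior is Gaussian, with
$$P_{k|k-1}=AP_{k-1|k-1}A^T+Q,\qquad P_{k|k}^{-1}=P_{k|k-1}^{-1}+C^TW_kC.\tag{4}$$
After a transmission, $W_k=R^{-1}$ and $P_{k|k}=P_{k|k-1}-G_k$. After silence, $W_k=Y_k(I+RY_k)^{-1}$, which is bounded above by both $R^{-1}$ and $Y_k$. In all cases $P_{k|k}\le P_{k|k-1}\le\Pi$. Define the transmission probability and the *score* by
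$$f_k\triangleq\Pr(\varsigma_k=1\mid\mathcal I_{1:k-1}),\qquad\mu_k\triangleq\mathrm{Tr}(S_kY_k)+\varrho_k.$$

PSET with weight $\Gamma>0$ [1, eq. (31)] is the schedule
$$\bar z_k=z_{k|k-1},\quad Y_k=K_k^T\Gamma K_k,\quad\varrho_k=\mathcal W_\Gamma^2\big(\mathcal N(0,P^0_{k|k}),\mathcal N(0,P^1_{k|k})\big).\tag{5}$$
Here $P^i_{k|k}$ is the value of $P_{k|k}$ when $\varsigma_k=i$, and $\mathcal W^2_\Gamma$ is the minimum of $\mathbb E\|x-y\|_\Gamma^2$ over couplings. The lower bounds will hold for a larger class.

**Definition 1:** A SET schedule is *$\Lambda$-posterior-based* if $\bar z_k=z_{k|k-1}$ and, for some constant matrix $\Gamma\ge0$,
$$\mathrm{Tr}(\Gamma G_k)\le\mu_k\le\Lambda\,\mathrm{Tr}(\Gamma G_k)\quad\text{for all }k.$$

By Lemma 1 below, PSET is 2-posterior-based. For $\Lambda\ge2$, the class also contains PSET without $\varrho_k$, and PSET with any adaptive weight satisfying $\Gamma\le\Gamma_k\le\Lambda\Gamma/2$.

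**Definition 2:** For $m=1$, a schedule is *conventional of size $H$* if it has one of the following forms, with an arbitrary constant $Z\ge0$:

- *Innovation-based:* $Y_k=Z$, $\varrho_k=0$ and $\bar z_k=z_{k|k-1}$.
- *FIR-based:* $Y_k=Z$, $\varrho_k=0$, and $\bar z_k=\sum_{i=1}^d\phi_iz_{k-i}$ whenever the last $d$ measurements were all transmitted. At other times $\bar z_k$ is unrestricted. The constants satisfy $d\le H$ and $\sum_i|\phi_i|\le H$. SoD is the case $d=\phi_1=1$.
- *Variance-based:* $z_k$ is transmitted if and only if $S_k\ge Z$, with $Y_k=0$ and $\varrho_k\in\{0,\infty\}$.

### C. A Sensor with Differenced Noise

Let $q\in(0,1)$, $a=\sqrt{1-q}$, $\sigma=q^2$ and $\eta,\nu\in[0,1]$. *System I* has state $x_k=(\theta_k,b_k,b_k')$ and
$$A=\begin{bmatrix}a&0&0\\0&0&0\\0&1&0\end{bmatrix},\quad C=\begin{bmatrix}\eta&1&-1\\0&0&1\\\nu&0&0\end{bmatrix},\quad\begin{aligned}Q&=\mathrm{diag}\{q,1,\sigma^2\},\\R&=\mathrm{diag}\{\sigma^2,1,1\}.\end{aligned}$$
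Thus $\Pi=\mathrm{diag}\{1,1,1+\sigma^2\}$. The first output is $\eta\theta_k+b_k-b_{k-1}$ plus independent white noise of variance $2\sigma^2$. *System II* keeps only this output, and for it we set $\nu=0$.

Write
$$U_k=(P_{k|k-1})_{11},\quad V_k=(P_{k|k})_{11},\quad c_k=(P_{k|k})_{12},\quad\beta_k=(P_{k|k})_{22},$$
and $\Delta_k=U_k-V_k$. Then
$$P_{k|k-1}=\begin{bmatrix}U_k&0&ac_{k-1}\\0&1&0\\ac_{k-1}&0&\beta_{k-1}+\sigma^2\end{bmatrix},\tag{6}$$
$$U_{k+1}=V_k+q(1-V_k),\qquad\langle\Delta_k\rangle=q\langle1-V_k\rangle\le q.\tag{7}$$
Each output contains its own fresh noise of unit variance, and $\mathrm{Tr}(C\Pi C^T+R)\le10$. Therefore $I\le S_k\le10I$.

The systems in Theorems 1 and 2 are obtained by multiplying every state component except the first by $\sigma$. This changes neither the measurements nor the classes in Definitions 1 and 2, and it gives
$$|J-\langle V_k\rangle|\le3\sigma^2.\tag{8}$$
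Calculations use the unscaled coordinates unless stated otherwise.

The questions addressed below are:

- How far can PSET, with its best weight, fall behind other schedules?
- How far can it be ahead of the conventional schedules?
- In which state dimensions is its loss bounded?

## III. Main Results

Three lemmas are needed first. Their proofs are given in the Appendix.

**Lemma 1:** Every SET schedule has the following properties.

1) $1-f_k\le(1+\mu_k)^{-1/2}$. If $\bar z_k=z_{k|k-1}$, then also $1-f_k\ge e^{-\mu_k/2}$.

2) If $m=1$, then $P_{k|k}=P_{k|k-1}-\lambda_kG_k$, where $\frac{S_kY_k}{1+S_kY_k}\le\lambda_k\le1$ and $\mathbb E[\lambda_k\mid\mathcal I_{1:k-1}]\le3f_k$.

3) For PSET, $0\le\varrho_k\le\mathrm{Tr}(\Gamma G_k)=\mathrm{Tr}(S_kY_k)$. If $A^T\Gamma A\le\Gamma$, then $\varsigma\le\sqrt{\mathrm{Tr}(\Gamma Q)}$.

**Remark 1:** Appendix C of [1] conjectures that the expected ratio $\gamma_k$ of the innovation term to $\varrho_k$ is at least one. Part 3) proves this.

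**Lemma 2:** On every sample path, any vectors $\xi_0,\dots,\xi_k$ with $(\xi_k)_i=1$ satisfy
$$\frac1{(P_{k|k})_{ii}}\le\|\xi_0\|^2_{\Pi^{-1}}+\sum_{j=1}^k\big(\|\xi_j-A\xi_{j-1}\|^2_{Q^{-1}}+\|C\xi_j\|^2_{W_j}\big).$$

For $M\ge1$, call $k$ an *$M$-break* if $\varsigma_k=0$ and $\mu_k\le M$. Time 0 also counts as a break. Let $\tau_k\ge1$ be the distance from $k$ to the last break strictly before $k$. It is a function of $\mathcal I_{1:k-1}$. The intervals between breaks are disjoint, so for every $L>0$,
$$\langle\mathbf 1\{k\text{ is a break},\ \tau_k>L\}\rangle\le1/L.\tag{9}$$

**Lemma 3:** Let $t_k=\min\{\tau_k,2/q\}$. For Systems I and II, every SET schedule and every $M\ge1$ satisfy
$$1/V_k\le1+2\nu^2/q+20\eta^2/q^3,\tag{10}$$
$$\langle1-V_k\rangle\le2\nu^2/q+(\eta^2/q)\langle3t_k^2+4Mt_k\rangle.\tag{11}$$

Thus a weak signal can be learned from the first output only through long runs without breaks.

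### A. Worst-Case Loss

**Theorem 1:** For every $\epsilon\in(0,1/2)$ and $\Lambda\ge2$, there is a system (1) with $n=m=3$ and invertible $C$ such that:

1) a periodic offline schedule has $\varsigma\le\epsilon$ and $J\le\epsilon$;

2) every $\Lambda$-posterior-based schedule with $\varsigma\le1-\epsilon$ has $J\ge1-\epsilon$. This includes PSET with any weight.

**Proof:** Take System I with
$$\nu^2=\epsilon q/8,\qquad\eta^2=Dq^3,\qquad D=2^{20}\epsilon^{-7},$$
and let $q$ be small. Constants in $O(\cdot)$ depend only on $\epsilon$ and $\Lambda$.

1). Let $T=\lfloor\epsilon/(16q)\rfloor$ and $L=\lfloor\epsilon T\rfloor$. Transmit the first $L$ measurements of each period of length $T$, so that $\varsigma\le\epsilon$.

Number the steps of the latest complete burst $1,\dots,L$, and put $\omega_j=\min\{j,L+1-j\}$. Estimate $\theta_k$ by $\sum_j\omega_j(z_j)_1/(\eta\sum_j\omega_j)$. One has $\sum_j\omega_j\ge L^2/4$ and
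$$\sum_{j=1}^L\omega_j(b_j-b_{j-1})=\sum_{j=0}^L(\omega_j-\omega_{j+1})b_j.$$
Hence the noise in the numerator has variance at most $L+1+2\sigma^2L^3\le4L$. Moreover, $\mathbb E(\theta_k-\theta_{k-i})^2\le2qi$, and all lags are at most $2T$. For $k\ge L$ it follows that
$$V_k\le4qT+\frac{64}{\eta^2L^3}.$$
The right side tends to $\epsilon/2$ as $q\to0$, so (8) gives 1).

2). Suppose that $\varsigma\le1-\epsilon$. We first bound the weight, then the average score, and finally the lengths of runs.

*Step 1: the weight.* The matrix $P_{k|k-1}-P_{k|k}\ge0$ has $(1,1)$ entry $\Delta_k$, $(1,2)$ entry $-c_k$, and $(2,2)$ entry at most one. Thus $c_k^2\le\Delta_k$, and by (7),
$$\langle c_k^2\rangle\le q.\tag{12}$$

Use breaks of level $M_0=16/\epsilon^2$. Silent steps have density at least $\epsilon$. By Lemma 1, silent steps that are not breaks have density at most $\epsilon/4$. By (9), breaks with $\tau_k>4/\epsilon$ have density at most $\epsilon/4$. By (12), steps with $c_{k-1}^2>8q/\epsilon$ have density at most $\epsilon/8$. Hence, for some $k$ and with positive probability,
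$$\mu_k\le M_0,\qquad\tau_k\le4/\epsilon,\qquad c_{k-1}^2\le8q/\epsilon.$$

Fix such a time and sample path. Inequality (10) gives $U_k\ge V_{k-1}\ge1/(2+20D)$.

Next apply Lemma 2 at time $k-1$ to $\xi_j=(0,\zeta_j,\zeta_{j-1})$, where $\zeta_j=\mathbf 1\{j\ge k-\tau_k\}$. The initial and process terms total $\tau_k$. If the break $j=k-\tau_k$ is not time 0, then $C\xi_j=e_1$ and $W_j\le Y_j\le M_0I$ there, because $S_j\ge I$. At later steps $C\xi_j=e_2$, which costs at most one each. Therefore
$$\beta_{k-1}\ge1/(M_0+8/\epsilon).$$

Write $P=P_{k|k-1}$. Since $S_k\le10I$ and $\mathrm{Tr}(\Gamma G_k)\le M_0$, each column of $PC^T$ has $\Gamma$-seminorm $O(1)$. These columns are
$$\eta Pe_1+e_2-Pe_3,\qquad Pe_3,\qquad\nu Pe_1.$$
As $\eta\le\nu$ for small $q$, the vectors $e_2$, $Pe_3$ and $\sqrt q\,Pe_1$ have $\Gamma$-seminorm $O(1)$. By (6),
$$\begin{aligned}\sqrt q\,Pe_1&=U_k(\sqrt q\,e_1)+ac_{k-1}\sqrt q\,e_3,\\Pe_3&=(ac_{k-1}/\sqrt q)(\sqrt q\,e_1)+(\beta_{k-1}+\sigma^2)e_3.\end{aligned}$$
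The four coefficients are $O(1)$. Their determinant is at least $U_k\beta_{k-1}-8q/\epsilon$, which is bounded away from zero for small $q$. Solving for $\sqrt q\,e_1$ and $e_3$ gives
$$q\Gamma_{11}+\Gamma_{22}+\Gamma_{33}=O(1).\tag{13}$$

*Step 2: the score.* Since $\Gamma$ is constant, (13) can be used at every time and on every path. The entries $(G_k)_{22}$ and $(G_k)_{33}$ are at most 2. From $S_k\ge I$,
$$(G_k)_{11}\le\|CP_{k|k-1}e_1\|^2\le2\eta^2+3c_{k-1}^2+\nu^2.$$
For positive semi-definite $3\times3$ matrices, $\mathrm{Tr}(\Gamma G)\le3\sum_i\Gamma_{ii}G_{ii}$. Combining this with (12) and (13) yields $\langle\mu_k\rangle\le B$, where $B\ge1$ depends only on $\epsilon$ and $\Lambda$.

*Step 3: the runs.* Now use breaks of level $M=48DB/\epsilon$. Steps with $\mu_k>M$ have density at most $B/M$. By Lemma 1, every other step is a break with conditional probability at least $e^{-M/2}$. Then (9), with $L=q^{-1/2}$, gives
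$$\langle\mathbf 1\{\tau_k>q^{-1/2}\}\rangle\le B/M+e^{M/2}\sqrt q.$$
Consequently $q^2\langle t_k^2\rangle\le4B/M+O(\sqrt q)$, while $q^2t_k\le2q$. Substituting into (11),
$$\langle1-V_k\rangle\le\frac\epsilon4+\frac{12DB}M+O(\sqrt q)=\frac\epsilon2+O(\sqrt q).$$
The bound is uniform over the schedules considered, so (8) proves 2). $\square$

**Remark 2:** The last two outputs reveal little about $\theta_k$. Their role is to make an isolated measurement move the posterior in all three directions, which forces (13). The theorem shows that retuning the weight, adapting it within a fixed ratio, or removing $\varrho_k$ cannot repair the worst case.

### B. Best-Case Gain

**Theorem 2:** For every $\epsilon\in(0,1/2)$ and $H\ge1$, there is a system (1) with $n=3$ and $m=1$ such that:

1) every conventional schedule of size $H$ with $\varsigma\le1-\epsilon$ has $J\ge1-\epsilon$;

2) PSET with $\Gamma=gI$, for a suitable $g>0$, has $\varsigma\le\epsilon$ and $J\le\epsilon$.

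**Proof:** Take System II with $\eta^2=\delta q$. The constant $\delta\in(0,1]$ is fixed in part 1). Then $q$ is taken small, and in particular $\sigma^2\le\eta\le1/5$.

Put $\chi_k=0$ after a transmission and $\chi_k=1/Y_k\in(0,\infty]$ after silence. Then (4) is a Kalman update with noise variance $R+\chi_k$. Define
$$y_k=S_k+\chi_k-1,\qquad h_k=(P_{k|k-1}C^T)_1/\eta.$$
By (6), $\eta h_k=\eta U_k-ac_{k-1}$, $c_k=-\eta h_k/(1+y_k)$, and
$$S_k=1+\beta_{k-1}+\eta^2U_k-2\eta ac_{k-1}+2\sigma^2.$$
Starting from $c_0=0$, induction gives $h_k\ge U_k$ and $c_k\le0$. Also $|c_k|\le1$. Therefore
$$h_{k+1}=U_{k+1}+\frac{ah_k}{1+y_k},\qquad\Delta_k=\frac{\eta^2h_k^2}{1+y_k},\tag{14}$$
$$\beta_k=1-\frac1{1+y_k},\qquad0\le S_k-1-\beta_{k-1}\le5\eta.\tag{15}$$
In particular $1\le S_k\le3$.

1). Let $M=3/\epsilon^2$ and suppose that $\varsigma\le1-\epsilon$. We show that $\langle\tau_k^2\rangle\le B$, with $B\ge1$ depending only on $\epsilon$ and $H$.

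In the innovation-based and FIR-based cases, $Z\le\mu_k\le3Z$. Lemma 1 forces $Z\le\epsilon^{-2}$, so every silent step is an $M$-break. In the innovation-based case, Lemma 1 then gives
$$\Pr(\tau_k>\ell)\le(1-e^{-M/2})^\ell.$$

In the FIR-based case, put $\tilde z_j=z_j-\sum_i\phi_iz_{j-i}$. The spectral density of $z_j$, normalized to be one for unit white noise, is at most $4\delta+4+2\sigma^2\le10$. Thus any $\ell$ consecutive values of $\tilde z_j$ have covariance at most $\Phi I$, where $\Phi=10(1+H)^2$. Let $\bar s$ be their mean square. The chi-square Chernoff bound with parameter $1/4$ gives $\Pr(\bar s>4\Phi)\le(\sqrt2/e)^\ell$.

Given all measurements, a prescribed run of $d+\ell$ transmissions has probability at most $\prod_j(1-e^{-Z\tilde z_j^2/2})$, where the product is over its last $\ell$ steps. By the arithmetic-geometric mean inequality and concavity, this is at most $(1-e^{-Z\bar s/2})^\ell$. Hence
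$$\Pr(\tau_k>d+\ell)\le(1-e^{-2\Phi/\epsilon^2})^\ell+(\sqrt2/e)^\ell.$$

In the variance-based case, every silent step is a break and gives $\beta_k=1$. The map $y\mapsto y/(1+y)$ is increasing and 1-Lipschitz on $[0,\infty)$, so (15) yields
$$1/\tau_k\le S_k-1\le1/\tau_k+5\eta\tau_k.$$
If $Z\le1+\epsilon/2$, silence requires $\tau_k>2/\epsilon$, and (9) contradicts $\varsigma\le1-\epsilon$. If $Z>1+\epsilon/2$, then for small $q$ the sensor is silent whenever $\tau_k=\lceil4/\epsilon\rceil$, so $\tau_k$ never exceeds this value.

The bound $B$ thus exists in all three cases. Choose $\delta=\epsilon/(2(3+4M)B)$. Then (11) gives $\langle1-V_k\rangle\le\epsilon/2$, and (8) proves 1).

2). Let $g=\epsilon^2/(3q)$, and use $\Gamma=gI$ in the scaled coordinates. There $A^TA\le I$ and $\mathrm{Tr}(Q)\le3q$, so Lemma 1 gives $\varsigma\le\epsilon$. Keeping only the first component of $K_k$,
$$\mu_k\ge Y_k\ge g\eta^2h_k^2/9.\tag{16}$$
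Notice that $g\eta^2=\epsilon^2\delta/3$ does not depend on $q$.

We show that a burst becomes self-sustaining with a probability that does not depend on its length. Let $\epsilon_1=\epsilon/8$ and fix a large integer $L$. Take $q$ so small that
$$5\eta L^2\le1/2,\qquad qL\le1,\qquad\eta^2L^3\le1.$$
Condition on a history $\mathcal I_{1:k}$ with $V_k\ge2\epsilon_1$, and abbreviate the time $k+j$ by $j$.

First,
$$jy_j\le E_j\triangleq1+\sum_{i=1}^ji(\chi_i+5\eta).\tag{17}$$
For $j=1$ this follows from (15) and $\beta_0\le1$. If it holds for $j$, then $\beta_j\le E_j/(j+E_j)\le E_j/(j+1)$, and (15) gives it for $j+1$.

Call a step $j\le L$ *regular* if $U_1,\dots,U_j\ge\epsilon_1$ and $\sum_{i<j}i\chi_i\le1/2$. This is determined before step $j$. If $j$ is regular, (17) gives $y_i\le2/i$ for $i<j$. Then $h_i\ge\epsilon_1i/4$ for all $i\le j$. Indeed, $h_1\ge\epsilon_1$, and (14) with $a\ge1-q$ gives inductively
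$$h_{i+1}\ge\epsilon_1+\frac{a\epsilon_1i^2}{4(i+2)}\ge\frac{\epsilon_1}4(i+2-qi)\ge\frac{\epsilon_1}4(i+1).$$
By (16), a regular step therefore has $Y_j\ge\kappa j^2$, where $\kappa=g\eta^2\epsilon_1^2/144$.

Let $X_j=j\chi_j\mathbf 1\{j\text{ is regular}\}$. Conditionally on the history before step $j$, Lemma 1 gives
$$\Pr(X_j=0)\ge p_0\triangleq1-(1+\kappa)^{-1/2},\qquad\mathbb E[X_j]\le\kappa^{-3/2}j^{-2}.$$
Put $j_0=\lceil4\kappa^{-3/2}\rceil$ and assume $L>j_0$. With probability at least $p_0^{j_0}$, the first $j_0$ of the $X_j$ vanish. Given this, the others have expected sum at most $1/4$. By Markov's inequality,
$$\Pr\Big(\sum_{j=1}^LX_j\le\frac12\Big)\ge p\triangleq\frac{p_0^{j_0}}2,$$
and $p$ depends on neither $L$ nor $q$.

On this event,
$$\sum_{j=1}^L\Delta_j\ge\frac{\eta^2\epsilon_1^2L^3}{144}.\tag{18}$$
To see this, suppose first that some $U_j<\epsilon_1$ with $j\le L$. Then (7) shows that the sum is at least $\epsilon_1$, which suffices. Otherwise every step is regular by induction, and (17) gives $y_j\le2$. Then (14) gives $\Delta_j\ge\eta^2\epsilon_1^2j^2/48$, and summing proves (18).

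By (7), the time average of the left side of (18) is at most $Lq$. Hence the events $\{V_k\ge2\epsilon_1\}$ have density at most $144/(p\delta\epsilon_1^2L^2)$, and
$$\langle V_k\rangle\le2\epsilon_1+\frac{144}{p\delta\epsilon_1^2L^2}.$$
Choose $L$ so that this is at most $\epsilon/2$, and then choose $q$. With (8), this proves 2). $\square$

**Remark 3:** The proof uses only $0\le\varrho_k\le\mathrm{Tr}(\Gamma G_k)$, so it also applies with $\varrho_k=0$. The gain comes from the factor $K_k$ in (5). Consecutive transmissions increase this factor, which makes later silence both rarer and more informative.

## IV. Low-Dimensional Systems

### A. Scalar Systems

**Theorem 3:** Let $n=m=1$ and $0<r\le1/48$. If some SET schedule has rate at most $r$ and error $J_0\le1/2$, then PSET with $\Gamma=(48r)^2/Q$ has $\varsigma\le48r$ and $J\le J_0$.

**Proof:** The hypothesis implies $C\ne0$. Normalize to $C=\Pi=1$ and write $q=Q$, so that (7) holds. Put $G(u)=u^2/(u+R)$, $u_0=2J_0\in(0,1]$ and $\varphi(u)=\min\{u,u_0\}$. For the given schedule,
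$$\varphi(U_{k+1})-\varphi(V_k)\ge\min\{q,u_0\}(1-V_k/u_0),$$
$$\varphi(U_k)-\varphi(V_k)\le\lambda_k\big(\varphi(U_k)-\varphi(U_k-G(U_k))\big)\le\lambda_kG(u_0).$$
The second line uses the concavity of $\varphi$ and the fact that $G(u)$ and $u-G(u)$ are increasing. Averaging and applying Lemma 1 gives $\min\{q,u_0\}\le6rG(u_0)$. Since $6rG(u_0)<u_0$,
$$q\le6rG(2J_0)\le24rG(J_0).\tag{19}$$

Now consider PSET and put $r'=48r\le1$. Lemma 1 gives $\varsigma\le r'$. With $s_k=\Gamma G(U_k)=S_kY_k$, Lemma 1 and (7) also give
$$\langle s_k^2/(1+s_k)\rangle\le\Gamma\langle\Delta_k\rangle\le r'^2.$$
Jensen's inequality yields $\langle s_k\rangle\le2r'$. Since $G$ is convex and increasing, (19) gives $G(\langle U_k\rangle)\le2q/r'\le G(J_0)$. Thus $J\le\langle U_k\rangle\le J_0$. $\square$

### B. Two-State Systems

**Theorem 4:** For every $F\ge1$ and $\Lambda\ge2$, there are a system (1) with $n=2$, $m=1$ and a number $r>0$ such that:

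1) a periodic offline schedule has $\varsigma=r$ and $J\le1/3$;

2) every $\Lambda$-posterior-based schedule with $\varsigma\le Fr$ has $J\ge1/2$.

**Proof:** Put $F'=96F$, $\eta^2=10^{-4}/F'$ and $\alpha=1-\eta^2/8$. For small $q$ and $a=\sqrt{1-q}$, take
$$A=\mathrm{diag}\{a,-\alpha\},\quad Q=\mathrm{diag}\{q,1-\alpha^2\},\quad C=[\eta\ \ 1],\quad R=\eta^2/8.$$
Then $\Pi=I$ and $S_k\le2$. After scaling the second state as in Section II-C, (7) and (8) hold. Constants in $O(\cdot)$ depend only on $F$ and $\Lambda$.

1). Transmit two consecutive measurements in each period of length $T=\lceil1/(16q)\rceil$, so that $r=2/T\le32q$. The estimate $(z_{j-1}+z_j)/(2\eta)$ from the latest pair has noise variance $(2-2\alpha+2R)/(4\eta^2)=1/8$. The drift of the first state adds at most $2qT$. Hence $\langle V_k\rangle\le1/4+2q$.

2). By (8), it suffices to exclude a schedule with $\varsigma\le Fr$ and $\langle V_k\rangle\le3/5$. For such a schedule, Lemma 1 gives $\langle\lambda_k\rangle\le F'q$. Define $\psi_k=\sum_{j=1}^{k-1}\alpha^{k-j}\lambda_j$, so that $\langle\psi_k\rangle=O(q)$. One has
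$$I-P_{k|k-1}=\sum_{j=1}^{k-1}\lambda_jA^{k-j}G_jA^{k-j},\qquad0\le G_j\le I.$$
The $(1,2)$ and $(2,2)$ entries of this matrix are therefore at most $\psi_k$ in absolute value, and
$$P_{k|k-1}C^T=(\eta U_k,1)^T+O(\psi_k).\tag{20}$$
If $\psi_k\le2\eta$, the first entry of this vector is at most $3\eta$ in absolute value and $S_k\ge1/2$. In that case $(G_k)_{11}\le18\eta^2$.

Let $N=\lfloor\eta/(20F'q)\rfloor$, and let $B$ be a large constant. Consider the conditions
$$U_k\le\tfrac34,\qquad\sum_{j=k}^{k+N-1}\lambda_j\le20F'qN,\qquad\psi_k+\psi_{k+N}+f_k+f_{k+N}\le Bq.$$
By Markov's inequality, they fail with densities at most $4/5+2q$, $1/20$ and $1/20$. Hence all three hold at some time with positive probability.

Throughout that window, $\psi_j\le Bq+\eta\le2\eta$ and $V_j\le3/4+qN\le4/5$. By (7),
$$U_{k+N}-U_k\ge qN(1/5-360F'\eta^2)\ge qN/10,$$
which is bounded away from zero as $q\to0$. So the vectors (20) at times $k$ and $k+N$ form a basis whose inverse matrix is $O(1)$.

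At these two times, Lemma 1 gives $\mu\le(1-f)^{-2}-1=O(q)$. Both basis vectors thus have squared $\Gamma$-seminorm $O(q)$, and so $\mathrm{Tr}(\Gamma)=O(q)$.

It follows that $f_k\le\mu_k/2=O(q)$ at all times, and hence $\langle\lambda_k\psi_k\rangle=O(q^2)$. Since $(G_k)_{11}\le18\eta^2+\psi_k/\eta$ always holds, (7) gives
$$\tfrac25q\le q\langle1-V_k\rangle=\langle\lambda_k(G_k)_{11}\rangle\le18\cdot10^{-4}q+O(q^2).$$
This is false for small $q$. $\square$

## V. Conclusion

This paper determined the extreme behavior of the posterior-based SET mechanism on stable stationary systems. With three states, its gain over the conventional mechanisms and its loss against offline bursts both approach the limits allowed by $\varsigma,J\in[0,1]$. Its loss in rate is at most a constant factor for scalar systems in the range of Theorem 3, and it is unbounded with two states.

The constructed systems depend on the desired gap and have widely separated time scales, so they do not describe typical performance. It remains open whether the full gap of Theorem 1 can occur with two states or with a single output.

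## Appendix

### A. Proof of Lemma 1

1). Integrating (3) against $\mathcal N(z_{k|k-1},S_k)$ gives
$$1-f_k\le e^{-\varrho_k/2}\mathrm{Det}(I+S_kY_k)^{-1/2},$$
with equality if $\bar z_k=z_{k|k-1}$. The eigenvalues of $S_kY_k$ are nonnegative, so $1+\mu_k\le e^{\varrho_k}\mathrm{Det}(I+S_kY_k)\le e^{\mu_k}$.

2). By (4), $\lambda_k=1$ after a transmission and $\lambda_k=S_kY_k/(1+S_kY_k)$ after silence. By 1),
$$1-\mathbb E[\lambda_k\mid\mathcal I_{1:k-1}]=\frac{1-f_k}{1+S_kY_k}\ge(1-f_k)^3\ge1-3f_k.$$

3). By (4), $P^1_{k|k}\le P^0_{k|k}\le P_{k|k-1}$. Couple the two laws in (5) by adding independent Gaussian noise of covariance $P^0_{k|k}-P^1_{k|k}\le G_k$. This gives $\varrho_k\le\mathrm{Tr}(\Gamma G_k)$.

By 1), $f_k\le\mu_k/2\le\mathrm{Tr}(\Gamma G_k)$. Therefore
$$\mathbb E[f_k^2]\le\mathbb E[\varsigma_k\mathrm{Tr}(\Gamma G_k)]\le\mathbb E[\mathrm{Tr}(\Gamma(P_{k|k-1}-P_{k|k}))].$$
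If $A^T\Gamma A\le\Gamma$, then $\mathrm{Tr}(\Gamma P_{k|k-1})\le\mathrm{Tr}(\Gamma P_{k-1|k-1})+\mathrm{Tr}(\Gamma Q)$. Telescoping gives $\varsigma^2\le\langle f_k^2\rangle\le\mathrm{Tr}(\Gamma Q)$. $\square$

### B. Proof of Lemma 2

This is the standard least-squares form of the Riccati recursion. For $P>0$,
$$\min_\xi\{\|\xi\|^2_{P^{-1}}+\|x-A\xi\|^2_{Q^{-1}}\}=\|x\|^2_{(APA^T+Q)^{-1}}.$$
By (4) and induction, minimizing the right side of the lemma over $\xi_0,\dots,\xi_{k-1}$ gives $\xi_k^TP_{k|k}^{-1}\xi_k$. This identity is algebraic, so it holds on each sample path. The Cauchy–Schwarz inequality gives $1\le(P_{k|k})_{ii}\,\xi_k^TP_{k|k}^{-1}\xi_k$. $\square$

### C. Proof of Lemma 3

Fix $k$ and a sample path. Put $\alpha_j=a^{k-j}$ and $s_j=\sum_{i=0}^{\tau_j-1}\alpha_{j-i}$. Since $1/(1-a)\le2/q$, one has $s_j\le\alpha_jt_j$.

Let $\zeta_{-1}=0$, let $\zeta_j=0$ at breaks, and let $\zeta_j=-\eta s_j$ at all other steps. Then $\eta\alpha_j-\zeta_{j-1}=\eta s_j$ for all $j\ge1$. Apply Lemma 2 to $\xi_j=(\alpha_j,\zeta_j,\zeta_{j-1})$. The initial and process terms total
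$$a^{2k}+q\sum_{j=1}^k\alpha_j^2+\sum_{j=1}^k\zeta_j^2=1+\sum_{j=1}^k\zeta_j^2.$$

The first entry of $C\xi_j$ is $\eta s_j$ at a break and zero elsewhere. In System I, the other entries are $\zeta_{j-1}$ and $\nu\alpha_j$. One has $W_j\le R^{-1}$ at every step, and $W_j\le Y_j\le MI$ at a break. By the triangle inequality,
$$\|C\xi_j\|^2_{W_j}\le2M\eta^2s_j^2\mathbf 1\{j\text{ is a break}\}+2\zeta_{j-1}^2+2\nu^2\alpha_j^2.$$
Telescoping $s_j^2-(s_j-\alpha_j)^2\le2\alpha_js_j$ between successive breaks shows that the sum of $s_j^2$ over breaks is at most $2\sum_j\alpha_js_j$. As $\sum_j\alpha_j^2\le1/q$,
$$\frac1{V_k}\le1+\frac{2\nu^2}q+\eta^2\sum_{j=1}^ka^{2(k-j)}(3t_j^2+4Mt_j).$$
Taking $M=1$ and $t_j\le2/q$ gives (10). Averaging over $k$ and using $1-V_k\le1/V_k-1$ gives (11). $\square$
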